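# A Note on Missing Entries: Learning Linear Dynamical Systems Without Mixing, and the Price of Slow Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dynamical system $X_t=AX_{t-1}+W_t$ in $\mathbb R^d$ can be learned from one fully observed trajectory, however slowly it mixes. When each coordinate is recorded on its own random clock, with probability $q$ per step, the known finite-sample guarantees require strict stability and diverge at the stability boundary. This note determines what slow mixing costs in that setting.

For $\|A\|\le\rho\le1$ and $d\ge4$, we prove that the minimax operator-norm error from $T$ steps is, up to logarithmic factors,
$$\min\Big\{\rho,\ \frac{1}{q\,(q+1-\rho)}\sqrt{\frac dT}\Big\},$$
and that a polynomial-time estimator attains it. This holds for every $T$ if $q\le1/d$ or $\rho\le1-q$, and after $\tilde O(d^3/q^2)$ steps otherwise. Thus mixing is unnecessary, but without it the cost of missing entries rises from $q^{-2}$ to $q^{-4}$. We also give a polynomial-time estimator for marginally stable systems with Jordan blocks of bounded size on the unit circle.

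## 1 Introduction

In [17], Simchowitz, Mania, Tu, Jordan and Recht analysed least squares on a single trajectory of a linear dynamical system. For $\|A\|\le1$, two features of their result are that

- the error is $\tilde O(\sqrt{d/T})$, which is optimal up to logarithms;
- no mixing is needed, so random walks and undamped oscillations are covered.

Both rely on seeing the whole state at every step. In sensor networks, medical records and markets, each coordinate instead reports at its own times.

The simplest remedy is to regress only on those states that happen to be complete. This keeps a fraction $q^d$ of them. A better remedy is to fill the gaps with zeros and correct the sample covariances, as analysed by Loh and Wainwright [11]. Rao, Javidi, Eldar and Goldsmith [12, 13] applied it to the estimation of $A$, and Jalali and Willett [9] treated sparse $A$. The closest work to ours is by Dalle and De Castro [3]. They proved upper and lower bounds that both scale as $1/(q\sqrt T)$ when $\|A\|\le\rho$ for a fixed $\rho<1$.

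These guarantees deteriorate as the system approaches instability, and they say nothing at $\rho=1$. The lower bounds show no such deterioration. To our knowledge, two questions have therefore remained open. Can a system that does not mix be learned efficiently from incomplete observations? And how does the optimal error depend on $q$ and $\rho$ together?

We answer the first affirmatively in Theorems 5 and 6. Theorem 7 and Corollary 8 answer the second, apart from a range of short trajectories described in Remark 9. In contrast with full observation, slow modes make the problem harder for every estimator. The damage stops growing once $1-\rho$ falls below $q$.

Our estimator repeatedly improves an imputation of the trajectory, using a learned filter that cancels the large, slow part of the state. Several ingredients come from earlier work:

- Correcting an imputation by weighted residuals is due to Robins, Rotnitzky and Zhao [14].
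- Iterating on fresh subsamples, and measuring errors by rows and columns, come from matrix completion [2, 6].
- Filters that remove marginally stable dynamics appear in [16], and learned filters of small norm in [10].
- Lemma 2 follows [15, 17]. Lemma 3 has relatives in [4, 5].

### 1.1 Structure of paper

We first define the estimator and show by example why filling with zeros breaks down. Second, we establish properties of the complete trajectory and bound the regression error in terms of the imputation error. Third, we show that the imputation error can be halved repeatedly, which gives the upper bounds. Finally, we prove the lower bound, list the algorithm and compare the regimes.

## 2 Definitions, examples and results

### 2.1 Our estimator

Let $X_t=0$ for $t\le0$, and let
$$X_t=AX_{t-1}+W_t,\qquad t=1,\dots,T,$$
where the $W_t\sim N(0,I_d)$ are independent. Each entry of the $d\times T$ matrix $X=(X_1,\dots,X_T)$ is observed with known probability $q\in(0,1]$, independently of everything else.

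Let $S$ be the $T\times T$ shift, so that column $t$ of $XS^s$ is $X_{t-s}$. Summing the identities $A^iWS^i=A^iXS^i-A^{i+1}XS^{i+1}$ gives
$$X=A^sXS^s+\Xi_s,\qquad \Xi_s:=\sum_{0\le i<s}A^iWS^i.\tag{1}$$
We put
$$\Gamma_s:=\sum_{0\le i<s}A^i(A^i)^\top,\qquad H_n:=\sum_{t\le n}X_tX_t^\top,\qquad G_s:=H_{T-s}=(XS^s)(XS^s)^\top .$$
Column $t$ of $\Xi_s$ has law $N(0,\Gamma_{\min(s,t)})$, and $\Xi_T=X$.

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. Fix $\delta\in(0,1/2)$ and a known bound $K\ge\max_{0\le t\le T}\|A^t\|$, and set
$$\ell:=\log(2KdT/\delta).$$
Each concentration inequality below is applied with failure probability $e^{-20\ell}$. Fewer than $e^{10\ell}$ are used, so they all hold together with probability at least $1-\delta$. We indicate this by "with high probability".

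**Masks.** The observations can be split into any number $n_0$ of independent masks. Choose $p$ with $1-(1-p)^{n_0}=q$, so that $p\ge q/n_0$. Give each unobserved entry $n_0$ zeros. Give each observed entry $n_0$ independent Bernoulli$(p)$ bits, conditioned on not all being zero. Unconditionally, all the bits are independent Bernoulli$(p)$.

**Copies.** Given an *imputation* $\hat X$ with error $E:=X-\hat X$, and an unused mask $\omega$, we can compute the *copy*
$$Y:=\hat X+p^{-1}\omega\circ(X-\hat X)=X+Z,\qquad Z_{it}=(\omega_{it}/p-1)E_{it}.\tag{2}$$
Conditionally on $X$ and $\hat X$, the entries of $Z$ are independent and centred, with $|Z_{it}|\le|E_{it}|/p$ and $\mathbb EZ_{it}^2\le E_{it}^2/p$. Further unused masks give independent copies $Y'=X+Z'$ and $Y''=X+Z''$.

We estimate $A^s$ by
$$P_s(\lambda):=Y(Y'S^s)^\top\big(YS^s(Y'S^s)^\top+\lambda I\big)^{-1},\tag{3}$$
taken to be zero if the inverse does not exist. Our final estimator is $\hat A=P_1(0)$, computed from a good imputation.

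### 2.2 Original estimator

The estimators of [3, 12] fill the gaps with zeros, form unbiased estimates of the covariances at lags $0$ and $1$, and solve the Yule–Walker equation. Without sparsity, this is essentially $P_1(0)$ with $\hat X=0$. Our second copy takes the place of their diagonal correction.

### 2.3 Concrete example

Let $d=2$, $u=(1,1)^\top/\sqrt2$, $f=(1,-1)^\top/\sqrt2$ and $A=uu^\top$. Then $U_t=u^\top X_t$ is a random walk, $V_t=f^\top X_t$ is white noise, and the two coordinates are $(U_t\pm V_t)/\sqrt2$.

The natural estimate of the lag-one covariance of $V$ is $T^{-1}\sum_t(f^\top Y_t)(f^\top Y'_{t-1})$. With $\hat X=0$, its variance given $X$ is at least
$$\frac1{T^2}\Big(\frac{1-p}{2p}\Big)^2\sum_t\|X_t\|^2\|X_{t-1}\|^2 .$$
For fixed $p<1$, this has mean of order $T$. The estimate gets noisier as the trajectory grows.

**Remark 1.** In this example one could impute each coordinate by its previous observed value. The residuals are then increments along each coordinate's own clock, as in the covariance estimator of Hayashi and Yoshida [7], and the level of $U$ cancels. If $A$ contains a rotation, increments are as large as the state itself. The cancelling filter must then be learned.

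### 2.4 The complete trajectory

Besides Hoeffding's inequality [8], we use three standard facts.

**(F1)** [19, Cor. 5.35] With probability at least $1-2e^{-x^2/2}$, the singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$.

**(F2)** [18, Thm. 1.6] Let $B_t$ be independent centred $n_1\times n_2$ matrices with $\|B_t\|\le b$. Suppose that $\sum\mathbb EB_tB_t^\top$ and $\sum\mathbb EB_t^\top B_t$ have norm at most $\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum B_t\Big\|\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big).$$
In our applications this gives $\|\sum B_t\|\lesssim\sigma\sqrt\ell+b\ell$ with high probability. For vectors, one may take $\sigma^2=\sum\mathbb E\|B_t\|^2$.

**(F3)** [1, Thm. 1] Let $u_t\in\mathbb R^d$ be predictable, let $g_t$ be conditionally standard Gaussian scalars, and put $M=I+\sum u_tu_t^\top$. With probability at least $1-\delta'$,
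$$\Big\|M^{-1/2}\sum g_tu_t\Big\|^2\le\log\det M+2\log(1/\delta').$$
Now let the $g_t$ be standard Gaussian vectors in $\mathbb R^d$. A $1/2$-net of the sphere, of size $5^d$, gives $\|\sum g_tu_t^\top M^{-1/2}\|^2\lesssim d\ell$ with high probability, on the event that all $\|u_t\|\le e^{C\ell}$.

Fix a large constant $C_0$. In Lemmas 2–4 we assume $T\ge C_0d\ell$ and put $m:=\lfloor T/(C_0d\ell)\rfloor$.

**Lemma 2.** With high probability:

(a) for $s\le T$, we have $\|\Xi_s\|_\infty^2\lesssim\ell\|\Gamma_s\|$, and every column $\xi$ of $\Xi_s$ satisfies $\xi\xi^\top\preceq Cd\ell\,\Gamma_s$;

(b) for $s\le m$, we have $\Xi_s\Xi_s^\top\preceq CT\,\Gamma_s$;

(c) for $s\le T/2$, we have $G_s\succeq\frac T{32}\Gamma_m\succeq\frac T{32}I$;

(d) for $0\le i<s\le T/2$, we have $\|WS^i(XS^s)^\top G_s^{-1/2}\|^2\lesssim d\ell$.

The proof is in the Appendix. For the upper bounds we condition on a trajectory satisfying (a)–(d), so that only the masks are random.

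The next lemma says that no single time carries much of the energy in any direction. It will turn average errors into pointwise errors.

**Lemma 3.** Let $h:=Cd^2\ell^2/T$. For $s\le T/2$ and $t\le T-s$, we have $X_tX_t^\top\preceq h\,G_s$.

*Proof.* By (a) and (c), each column $\xi$ of $\Xi_j$ with $j\le m$ satisfies $\xi\xi^\top\preceq C(d\ell/T)G_s$. This settles the case $t\le m$, since $X_t$ is then a column of $\Xi_m$.

Let $t>m$, and put $\tau_r=X_r^\top(I+H_r)^{-1}X_r$. The matrix determinant lemma gives
$$\tau_r\le\log\det(I+H_r)-\log\det(I+H_{r-1}).$$
These bounds telescope, so $\sum_r\tau_r\lesssim d\ell$ by (a). Hence some $j\in\{0,\dots,m-1\}$ has $\tau_{t-j}\lesssim d\ell/m$. By the definition of $\tau_{t-j}$,
$$X_{t-j}X_{t-j}^\top\preceq\tau_{t-j}(I+H_{t-j}).$$

By (1), $A^jX_r$ equals $X_{r+j}$ minus column $r+j$ of $\Xi_j$. Therefore (b) and (c) give
$$A^j(I+H_{t-j})(A^j)^\top\preceq\Gamma_m+2H_t+2\Xi_j\Xi_j^\top\preceq C\,G_s .$$
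Finally, $X_t=A^jX_{t-j}+\xi$ for a column $\xi$ of $\Xi_j$. Thus $X_tX_t^\top\preceq C(d\ell/m+d\ell/T)G_s$, as required. ∎

### 2.5 Regression from two copies

For $1\le s\le T/2$, the numbers $\|G_s^{-1/2}X_{t-s}\|^2/d$, for $t=1,\dots,T$, form a probability vector. Let $\mathcal W$ consist of these vectors, all their cyclic shifts, and the uniform vector. By Lemma 3, every $w\in\mathcal W$ has entries at most $h/d$.

We measure imputation errors by the norm
$$\|E\|_{\mathcal W}^2:=\max\Big\{\max_t\frac{\|E_t\|^2}{d},\ \max_{i,\ w\in\mathcal W}\sum_tw_tE_{it}^2\Big\}.$$
It satisfies $\|ES^s\|_{\mathcal W}\le\|E\|_{\mathcal W}\le\|E\|_\infty$, and it is used only in the analysis. Put
$$\eta:=\frac\ell p\sqrt{\frac dT}.$$

**Lemma 4.** There is a constant $C_1\ge1$ with the following property. Suppose that $\|X-\hat X\|_{\mathcal W}^2\le v$, where $v\ge1$, and that $\eta\le1$. Put $\Lambda=C_1\eta vT$. With high probability:

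(i) If $\Lambda\le T/32$, then $\|P_1(0)-A\|\lesssim(1+\|A\|)\,\eta v$.

(ii) If $\|A\|\le1$ and $1\le s\le\min\{m,\ v,\ \eta T/(d\ell)\}$, then
$$\|P_s(\Lambda)\|\lesssim1\qquad\text{and}\qquad\|(P_s(\Lambda)-A^s)G_s^{1/2}\|^2\lesssim\eta vT .$$

*Proof.* Take $(s,\lambda)=(1,0)$ in case (i), and $\lambda=\Lambda$ in case (ii). In both cases, $\Phi:=G_s+\lambda I\succeq\Lambda I$, $\|\Gamma_s\|\le s\le v$, and $\|A^i\|\le1$ for $0\le i<s$. A tilde will denote right multiplication by $S^s$.

Each $N\in\{Z,\tilde Z,\tilde Z'\}$ has independent centred columns with diagonal covariances. They satisfy
$$\|N_t\|^2\le\frac{vd}{p^2},\qquad\mathbb E\|N_t\|^2\le\frac{vd}p,\qquad\sum_tw_t\,\mathbb EN_tN_t^\top\preceq\frac vpI\quad(w\in\mathcal W).\tag{4}$$
We bound four kinds of products.

First, let $Q=G_s^{-1/2}\tilde X$. Then $QQ^\top=I$ and $(\|Q_t\|^2/d)_t\in\mathcal W$. By (4), (F2) applies to $\sum_tN_tQ_t^\top$ with $\sigma^2=vd/p$ and $b=\sqrt{vd}/p$. Since $\Phi\succeq G_s$, we obtain
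$$\|N\tilde X^\top\Phi^{-1/2}\|\lesssim\ell\sqrt{vd}/p=\eta\sqrt{vT}.\tag{5}$$

Second, for $N\in\{Z,\tilde Z\}$, the matrices $N_t\tilde Z_t'^\top$ are independent and centred. Using the uniform weight in (4), we may take $\sigma^2=v^2dT/p^2$ and $b=vd/p^2$. As $\eta\le1$, this gives
$$\|N\tilde Z'^\top\|\lesssim\eta vT.\tag{6}$$

Third, by Lemma 2(a) and (b), (F2) applies to $\Xi_s\tilde Z'^\top$ with $\sigma^2\lesssim d\ell svT/p$ and $b\lesssim d\sqrt{\ell sv}/p$. As $s\le v$ and $d\ell\le T$,
$$\|\Xi_s\tilde Z'^\top\|\lesssim\eta vT.\tag{7}$$

Fourth, Lemma 2(d) gives
$$\|\Xi_s\tilde X^\top\Phi^{-1/2}\|\lesssim s\sqrt{d\ell}.\tag{8}$$

The matrix inverted in (3) is $\hat\Phi=\Phi+\tilde X\tilde Z'^\top+\tilde Z\tilde X^\top+\tilde Z\tilde Z'^\top$. By (5) and (6),
$$\|\Phi^{-1/2}\hat\Phi\Phi^{-1/2}-I\|\lesssim\frac{\eta\sqrt{vT}}{\sqrt\Lambda}+\frac{\eta vT}\Lambda\le C_1^{-1/2}+C_1^{-1}.$$
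Choose $C_1$ so that the left side is at most $1/2$. By (1),
$$(P_s(\lambda)-A^s)\hat\Phi=(\Xi_s+Z-A^s\tilde Z)(\tilde X+\tilde Z')^\top-\lambda A^s .$$
Multiplying on the right by $\Phi^{-1/2}$ and using (5)–(8), we get
$$\|(P_s(\lambda)-A^s)\Phi^{1/2}\|\lesssim(1+\|A^s\|)\Big(s\sqrt{d\ell}+\eta\sqrt{vT}+\eta vT\,\|\Phi^{-1/2}\|\Big).$$

In case (i), $\|\Phi^{-1/2}\|\lesssim T^{-1/2}$, and the claim follows. In case (ii), $s^2d\ell\le\eta vT$ and $\|\Phi^{-1/2}\|\le\Lambda^{-1/2}$, so the right side is $\lesssim\sqrt{\eta vT}$. The two claims now follow from $\Phi\succeq\Lambda I$ and $\Phi\succeq G_s$. ∎

### 2.6 Cancellation, imputation, upper bounds

Part (i) of Lemma 4 needs a good imputation. Part (ii) applies to a poor one, and we use it to build a better one.

**Proposition 1.** There are constants $C_2,C_3,C$ with the following property. Let $\|A\|\le1$ and $T\ge Cd^3\ell^6/p^2$, and put $L=\lceil C_2\ell/p\rceil$ and $v_*=C_3L\ell$. Suppose that $\|X-\hat X\|^2_{\mathcal W}\le v$, where $v\ge v_*$. Then, with high probability,
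$$\hat X^+:=\frac1L\sum_{s=1}^LP_s(C_1\eta vT)\,Y''S^s\tag{9}$$
satisfies $\|X-\hat X^+\|^2_{\mathcal W}\le v/2$.

*Proof.* We choose $C_2$, $C_3$ and $C$ large, in that order. The assumption on $T$ ensures that $hL\le1$ and that Lemma 4(ii) applies to every $s\le L$. Write $P_s$ for the matrices in (9). By (1),
$$X-\hat X^+=\frac1L\sum_s\Xi_s-\frac1L\sum_s(P_s-A^s)XS^s-F,\qquad F:=\frac1L\sum_sP_sZ''S^s .$$
It suffices to show that each of the three terms has $\mathcal W$-norm at most $\sqrt v/5$.

For the first term, Lemma 2(a) gives $\|\Xi_s\|^2_\infty\lesssim L\ell\le v/C_3$.

For the second term, each row of $(P_s-A^s)XS^s$ has squared Euclidean norm $\lesssim\eta vT$, by Lemma 4(ii). Each column has squared norm $\lesssim h\eta vT$, by Lemma 3. Since all weights are at most $h/d$,
$$\|(P_s-A^s)XS^s\|^2_{\mathcal W}\lesssim\frac hd\,\eta vT\lesssim\frac{d^{3/2}\ell^3}{p\sqrt T}\,v .$$
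The left side is therefore at most $v/25$ when $C$ is large.

For the third term, condition on the $P_s$. They are independent of $Z''$ and have bounded norm. The vector $F_t/\sqrt d$ is a sum of $L$ independent centred vectors, and by (4) it satisfies (F2) with
$$\sigma^2\lesssim\frac v{pL},\qquad b\lesssim\frac{\sqrt v}{pL}.\tag{10}$$
Next fix a row $i$ and a weight $w\in\mathcal W$. We have
$$(\sqrt{w_t}\,F_{it})_{t\le T}=\sum_{j,r}Z''_{jr}\,a_{jr},\qquad a_{jr}:=\frac1L\sum_{1\le s\le\min(L,\,T-r)}\sqrt{w_{r+s}}\,(P_s)_{ij}\,e_{r+s}.$$
Since $\mathcal W$ is closed under cyclic shifts, the second moments of these independent summands add up to at most
$$\frac1{pL^2}\sum_{s,j}(P_s)_{ij}^2\sum_{r\le T-s}w_{r+s}E_{jr}^2\lesssim\frac v{pL}.$$
Each summand has squared norm $\lesssim(vd/p^2)(h/d)/L\le v/(pL)^2$. So (10) holds here as well. By (F2),
$$\|F\|_{\mathcal W}\lesssim\sqrt v\,\Big(\sqrt{\frac\ell{pL}}+\frac\ell{pL}\Big),$$
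and hence $\|F\|_{\mathcal W}\le\sqrt v/5$ when $C_2$ is large. ∎

**Theorem 5.** Let $\|A\|\le\rho\le1$ and $\ell=\log(2dT/\delta)$. There are polynomial-time estimators with the following guarantees, each holding with probability at least $1-\delta$.

(i) If $\rho<1$, then for every $T$,
$$\|\hat A-A\|\le\frac{C\ell^2}{q(1-\rho)}\sqrt{\frac dT}.$$

(ii) If $T\ge Cd^3\ell^8/q^2$, then for every $\rho\le1$,
$$\|\hat A-A\|\le\frac{C\ell^5}{q^2}\sqrt{\frac dT}.$$

*Proof.* If the claimed bound is at least $1$, output zero. Otherwise, for large $C$, we have $T\ge C_0d\ell$, and the hypotheses of Lemma 4(i) hold where we use it below.

For (i), take two masks and $\hat X=0$. Since $\|\Gamma_T\|\le1/(1-\rho)$, Lemma 2(a) allows $v\asymp\ell/(1-\rho)$. Apply Lemma 4(i).

For (ii), let $R=\lceil\log_2T\rceil$ and take $3R+2$ masks, so that $p\gtrsim q/\ell$. The imputation $\hat X=0$ has squared error at most $C\ell T\le2^Rv_*$. Apply Proposition 1 $R$ times, each time with three unused masks and conditionally on the earlier ones. The squared error falls to $v_*\asymp\ell^2/p$. With the last two masks, Lemma 4(i) gives an error $\lesssim\eta v_*\asymp\ell^3p^{-2}\sqrt{d/T}$. ∎

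If the powers of $A$ grow, the average (9) can amplify the noise. We then use a scalar filter. For $\varphi\in\mathbb R^L$ and a $d\times T$ matrix $M$, put
$$\mathcal D_\varphi M:=M-\sum_{s=1}^L\varphi_sMS^s.$$

**Proposition 2.** Suppose that $\|A^t\|\le\kappa t^k$ for all $t\ge1$, where $\kappa\ge1$ and $k\ge0$, and take $K=\kappa T^k$. Suppose also that $p\gtrsim q/\ell$ and $T\ge(Cd\ell/q)^{20}$. For suitable constants, put
$$\beta=\frac{cp}{\sqrt\ell},\qquad L=\Big\lceil\frac{C_4d\ell}{\beta^2}\Big\rceil,\qquad v_*=C_5\kappa^2d^4\ell^4L^{2k+1}.$$
Let $\|X-\hat X\|_\infty^2\le v$, where $v\ge v_*$. Using the Frobenius inner product, define
$$\hat\varphi\in\operatorname*{argmin}_{\|\varphi\|\le\beta}\ \langle\mathcal D_\varphi Y,\mathcal D_\varphi Y'\rangle,\qquad\hat X^+:=\sum_{s=1}^L\hat\varphi_sY''S^s.\tag{11}$$
Then $\|X-\hat X^+\|_\infty^2\le v/2$ with high probability.

*Proof.* We have $L\lesssim d\ell^4/q^2$, so $L\le T/2$. Every feasible $\varphi$ satisfies $1+\|\varphi\|_1\le1+\beta\sqrt L\lesssim\sqrt{d\ell}$. By (1),
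$$\mathcal D_\varphi X=D_\varphi XS^L+N_\varphi,\qquad D_\varphi:=A^L-\sum_s\varphi_sA^{L-s},\qquad N_\varphi:=\Xi_L-\sum_s\varphi_s\Xi_{L-s}S^s.\tag{12}$$
By Lemma 2(a), every feasible $\varphi$ has $\|N_\varphi\|_\infty^2\lesssim\nu:=\kappa^2d\ell^2L^{2k+1}$.

*A good filter exists.* By the Cayley–Hamilton theorem, the vectors $a_j=\operatorname{vec}(A^j)$ span a space of dimension at most $d$. Put $\zeta=1/(K^2T)$ and $M_j=\zeta^2I+\sum_{0\le i<j}a_ia_i^\top$. Then
$$\sum_{j=1}^L\log(1+a_j^\top M_j^{-1}a_j)=\log\frac{\det M_{L+1}}{\det M_1}\lesssim d\ell .$$
For large $C_4$, some $j\le L$ therefore satisfies
$$\beta^2\ge a_j^\top M_j^{-1}a_j=\min_{\varphi\in\mathbb R^j}\Big\{\|\varphi\|^2+\zeta^{-2}\Big\|A^j-\sum_{s\le j}\varphi_sA^{j-s}\Big\|_F^2\Big\}.$$
Pad the minimiser with zeros to get a feasible $\varphi^*$. Multiplying by $A^{L-j}$ shows that $\|D_{\varphi^*}\|\le K\zeta$. Since $\|X_t\|^2\lesssim d\ell K^2T$, (12) gives $\|\mathcal D_{\varphi^*}X\|_\infty^2\lesssim\nu$.

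*The fitted filter is good on average.* Let $\Pi$ be the orthogonal projection onto the span of $X,XS,\dots,XS^L$. The entries of $Z$ and $Z'$ are bounded by $\sqrt v/p$. Apply Hoeffding's inequality to an orthonormal basis of this span, and then conditionally on $Z'$. For $0\le s,s'\le L$, we obtain
$$\|\Pi(ZS^s)\|_F^2+\|\Pi(Z'S^s)\|_F^2\lesssim\frac{L\ell v}{p^2},\qquad|\langle ZS^s,Z'S^{s'}\rangle|\lesssim\frac{v\sqrt{\ell dT}}{p^2}.$$
The matrix $\mathcal D_\varphi X$ lies in the range of $\Pi$. So, simultaneously for all feasible $\varphi$,
$$\big|\langle\mathcal D_\varphi Y,\mathcal D_\varphi Y'\rangle-\|\mathcal D_\varphi X\|_F^2\big|\le\tfrac12\|\mathcal D_\varphi X\|_F^2+\Delta,\qquad\Delta:=\frac{Cd\ell v}{p^2}\big(L\ell+\sqrt{\ell dT}\big).$$
Comparing $\hat\varphi$ with $\varphi^*$ gives $\|\mathcal D_{\hat\varphi}X\|_F^2\lesssim dT\nu+\Delta$. By (12), the same bound holds for $\|D_{\hat\varphi}XS^L\|_F^2$.

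*The fitted filter is good at every time.* Lemma 3 now gives $\|D_{\hat\varphi}XS^L\|_\infty^2\lesssim h(dT\nu+\Delta)$. Since $Z''$ is independent of $\hat\varphi$, Hoeffding's inequality gives $\|\sum_s\hat\varphi_sZ''S^s\|_\infty^2\lesssim\ell\beta^2v/p^2=c^2v$. As $X-\hat X^+=\mathcal D_{\hat\varphi}X-\sum_s\hat\varphi_sZ''S^s$, we conclude that
$$\|X-\hat X^+\|_\infty^2\lesssim d^3\ell^2\nu+h\Delta+c^2v .$$
The first term equals $v_*/C_5$. The second is $\lesssim v\,(d\ell/q)^{10}/\sqrt T$. Taking $c$ small, and then $C_5$ and $C$ large, proves the claim. ∎

**Theorem 6.** Suppose that $\|A^t\|\le\kappa t^k$ for all $t\ge1$, with $\kappa\ge1$ and $k\ge0$ known. Let $\varepsilon\in(0,1)$ and $\ell=\log(2\kappa dT^{k+1}/\delta)$. If
$$T\ge\kappa^6\,(Cd\ell/q)^{16k+20}\,\varepsilon^{-2},$$
then a polynomial-time estimator achieves $\|\hat A-A\|\le\varepsilon$ with probability at least $1-\delta$.

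*Proof.* Take $R=\lceil\log_2(K^2T)\rceil\lesssim\ell$ and $3R+2$ masks. By Lemma 2(a), $\|X\|_\infty^2\le2^Rv_*$. Starting from $\hat X=0$, apply Proposition 2 $R$ times to reach squared error $v_*$. We have
$$\kappa\eta v_*\le\kappa^3(C'd\ell/q)^{8k+10}\,T^{-1/2}$$
for an absolute constant $C'$. When $C$ is large, Lemma 4(i) therefore applies and gives error at most $\varepsilon$. ∎

Every matrix of spectral radius $1$ satisfies the hypothesis for some $\kappa$, with $k+1$ the size of its largest Jordan block on the unit circle. We have not optimised the exponent in Theorem 6.

### 2.7 Isolated observations, minimax error

In the example of Section 2.3, an isolated observation says little about $V_t$, because the unknown value of $U_t$ absorbs it. It becomes informative when another observation of the same pair lies nearby. The lower bound hides the unknown parameter in the correlation between such pairs, so that this price is paid twice.

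**Theorem 7.** Let $d\ge4$ and $0<\rho\le1$, and put $\psi=1-\rho+q\log(e/q)$. For every estimator there is an $A$ with $\|A\|\le\rho$ such that, with probability more than $1/4$,
$$\|\hat A-A\|\ge c\,\min\Big\{\rho,\ \frac1{q\psi}\sqrt{\frac dT}\Big\}.$$

*Proof.* Group the coordinates into pairs $b=0,\dots,n$, where $n=\lfloor d/2\rfloor-1$. A leftover coordinate will be independent white noise, and we ignore it. Let $u_b$ and $f_b$ be the normalised sum and difference of the two basis vectors of pair $b$. For a unit vector $\theta\in\mathbb R^n$ and $0<\varepsilon\le\rho/2$, put
$$A_\theta=\rho\sum_{b=0}^nu_bu_b^\top+\varepsilon f_0\Big(\sum_{b=1}^n\theta_bf_b\Big)^\top .$$
Then $\|A_\theta\|=\rho$ and $\|A_\theta-A_{\theta'}\|=\varepsilon\|\theta-\theta'\|$.

The series $U^b_t=u_b^\top X_t$ are independent autoregressions with coefficient $\rho$. They are independent of all the series $V^b_t=f_b^\top X_t$. Each $V^b$, taken alone, has independent entries whose variances are at least $1$ and do not depend on $\theta$.

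*The divergence.* Condition on the observation pattern. Call a time *single* for pair $b$ if exactly one of its coordinates is seen, and *double* if both are. A single time reveals $U_t^b+\sigma_tV_t^b$, with a known sign $\sigma_t$. A double time reveals $U_t^b$ and $V_t^b$.

Collect these values in a vector $O_b$. Let $\Sigma_b$ be its covariance and $F_b$ the matrix of coefficients of $V^b$ in it. Define the $T\times T$ matrix $J_b=F_b^\top\Sigma_b^{-1}F_b$. The vectors $O_1,\dots,O_n$ are independent, and
$$\operatorname{Cov}(O_0,O_b)=\varepsilon\theta_bF_0S^\top F_b^\top .$$
Since $\Sigma_b\succeq F_bF_b^\top$, the canonical correlations $r_j$ between $O_0$ and $(O_1,\dots,O_n)$ are at most $\varepsilon\le1/2$.

Let $\mathbb Q$ be the law under which, given the pattern, $O_0,\dots,O_n$ are independent with the same marginals. It does not depend on $\theta$. The conditional Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb Q$ is
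$$-\frac12\sum_j\log(1-r_j^2)\le\sum_jr_j^2=\varepsilon^2\sum_{b=1}^n\theta_b^2\operatorname{tr}(J_0S^\top J_bS).$$
Different pairs have independent patterns. Writing $\bar J_b$ for the average of $J_b$ over patterns, we get
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb Q)\le\varepsilon^2\sum_{b=1}^n\theta_b^2\operatorname{tr}(\bar J_0S^\top\bar J_bS).\tag{13}$$

*The matrix $\bar J_b$ is diagonal.* If $t$ is unobserved, row $t$ of $J_b$ vanishes. If $t$ is double, $V_t^b$ is uncorrelated with the rest of $O_b$. Row $t$ then has only its diagonal entry, which is at most $1$.

If $t\ne t'$ are both single, $J_b(t,t')$ is $\sigma_t\sigma_{t'}$ times an entry of $\Sigma_b^{-1}$. Given which times are single and double, $\Sigma_b$ is fixed and the signs are independent and uniform. So this entry averages to zero.

*Its diagonal is small.* At a single time $t$, $J_b(t,t)$ is the reciprocal of the variance of $U_t^b+\sigma_tV_t^b$ given the rest of $O_b$. That variance can only decrease if we reveal all of $V^b$, together with $U^b$ at the other observed times.

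Let $i$ be the distance back to the previous observed time, or to time $0$ if there is none. Let $j$ be the distance to the next observed time. Put $\gamma_i=\sum_{0\le r<i}\rho^{2r}$. The Markov property gives
$$J_b(t,t)\le\frac1{\gamma_i}+\frac{\rho^{2j}}{\gamma_j}\le1-\rho^2+\frac1i+\frac1j,$$
where the terms in $j$ are absent if there is no next time. The second inequality uses $1/\gamma_i=1-\rho^2+\rho^{2i}/\gamma_i$ and $\gamma_i\ge i\rho^{2i}$.

Apart from truncation at the two ends, $i$ and $j$ are geometric with parameter $q'=2q-q^2$. The reciprocal of such a variable has mean
$$\frac{q'\log(1/q')}{1-q'}\le q'\log(e/q')\le2q\log(e/q),$$
where the first expression is read as $1$ when $q'=1$. Truncation at time $0$ adds at most $1/t$. A time is double with probability $q^2$ and single with probability at most $2q$. Hence
$$\bar J_b(t,t)\le q^2+2q\Big(2(1-\rho)+4q\log(e/q)+\frac1t\Big)\le9q\psi+\frac2t .$$
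Substituting in (13) gives
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb Q)\lesssim\varepsilon^2(Tq^2\psi^2+1).\tag{14}$$

*Testing.* Choose $M\ge2$ unit vectors $\theta$ at mutual distance at least $1/2$, with $\log M\gtrsim d$. Suppose that each event $\{\|\hat A-A_\theta\|<\varepsilon/4\}$ has $\mathbb P_\theta$-probability at least $3/4$. These events are disjoint, so one of them has $\mathbb Q$-probability at most $1/M$.

By data processing, the corresponding divergence is at least that of Bernoulli$(3/4)$ from Bernoulli$(1/M)$, which is at least $\frac16\log M$. This contradicts (14) if $\varepsilon=c'\min\{\rho,\sqrt{d/T}/(q\psi)\}$ for a small constant $c'$. ∎

**Corollary 8.** Let $d\ge4$ and $0<\rho\le1$. Suppose that $\rho\le1-q$, or $q\le1/d$, or $T\ge Cd^3\log^8(dT)/q^2$. Then the minimax error over $\{\|A\|\le\rho\}$, at confidence $3/4$, equals
$$\min\Big\{\rho,\ \frac1{q(q+1-\rho)}\sqrt{\frac dT}\Big\}$$
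up to a factor polynomial in $\log(dT/q)$. It is attained in polynomial time.

*Proof.* The lower bound is Theorem 7, and the zero estimator has error at most $\rho$. If $\rho\le1-q$, use Theorem 5(i). If $\rho>1-q$, use Theorem 5(ii) whenever it applies.

In the remaining case, $q\le1/d$ and $T<Cd^3\ell^8/q^2\le Cd\ell^8/q^4$. The second term of the minimum is then $\gtrsim\ell^{-4}$, so the zero estimator suffices. ∎

**Remark 9.** When $q>1/d$ and $\rho>1-q$, we have not determined the minimax error for trajectories shorter than $\tilde O(d^3/q^2)$. Our upper bounds also do not use sparsity or allow measurement noise, both of which are treated in [3] for stable systems.

The lower bound does extend to sparse matrices. Restricting $\theta$ to $\{\pm e_b\}$ leaves at most four nonzero entries in each row of $A_\theta$. The same proof then gives Theorem 7 with $\log d$ in place of $d$.

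### 2.8 Algorithms

Theorems 5(ii) and 6 use the same procedure, with the parameters of Propositions 1 and 2 respectively.

> **Algorithm 1.** Estimating $A$ from the observed entries of $X$.
>
> 1. Set $R=\lceil\log_2(K^2T)\rceil$ and split the observations into $3R+2$ masks.
> 2. Set $\hat X\leftarrow0$ and $v\leftarrow2^Rv_*$.
> 3. Repeat $R$ times:
>    - form copies $Y,Y',Y''$ by (2), from three unused masks;
>    - set $\hat X\leftarrow\hat X^+$, using (9) for Theorem 5(ii) and (11) for Theorem 6;
>    - set $v\leftarrow v/2$.
> 4. Form $Y,Y'$ from the last two masks and return $P_1(0)$.

With (9), the algorithm takes $\tilde O(d^2T/q)$ arithmetic operations. Step (11) minimises a quadratic function over a Euclidean ball. This can be done to any prescribed accuracy in polynomial time, even when the function is not convex [20]. An additive error of $1$ is absorbed by $\Delta$ in the proof of Proposition 2.

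### 2.9 Comparison of regimes

Table 1 gives the trajectory length needed for error $\varepsilon\le c\rho$, up to logarithmic factors. In the last entry of the last row, our upper bound has an additional term $d^3/q^2$. That term is dominated when $\varepsilon\le1/(qd)$.

**Table 1.** Trajectory length needed over the class $\|A\|\le\rho$.

| Regime | All entries observed [17] | Entries observed with probability $q$ |
|---|---|---|
| $\rho\le1/2$ | $d/\varepsilon^2$ | $d/(q^2\varepsilon^2)$ |
| $1/2<\rho\le1-q$ | $d/\varepsilon^2$ | $d/\big(q^2(1-\rho)^2\varepsilon^2\big)$ |
| $1-q<\rho\le1$ | $d/\varepsilon^2$ | $d/(q^4\varepsilon^2)$ |

## Appendix: Proof of Lemma 2

(a) Each column $\xi$ of $\Xi_s$ is a centred Gaussian vector with covariance at most $\Gamma_s$. Apply the scalar Gaussian tail bound to the entries of $\xi$ and of $\Gamma_s^{-1/2}\xi$. In particular, $\|X_t\|\le e^{C\ell}$ for all $t$, as (F3) requires.

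(b) Split the columns of $\Xi_s$ by their index modulo $s$. At most one column in each class has index below $s$, and (a) controls it. The others are independent with law $N(0,\Gamma_s)$. By (F1), each class contributes at most $C(T/s+d\ell)\Gamma_s$. Sum over the $s$ classes and use $sd\ell\le T$.

(c) Fix a residue class modulo $m$ and consider its times $t$ with $m\le t\le T/2$. Their number $n$ satisfies $n\ge T/(4m)\ge C_0d\ell/4$. Along this class, $\Gamma_m^{-1/2}X_t=u_t+g_t$. Here $u_t=\Gamma_m^{-1/2}A^mX_{t-m}$ is predictable and the $g_t$ are independent standard Gaussian vectors.

For a unit vector $x$, put $y=\sum(x^\top u_t)^2$. By (F1) and (F3), simultaneously for all $x$,
$$\sum(x^\top g_t)^2\ge\frac n4,\qquad2\Big|\sum(x^\top g_t)(x^\top u_t)\Big|\le2\sqrt{Cd\ell\,(1+y)}\le Cd\ell+1+y .$$
Hence $\sum(x^\top(u_t+g_t))^2\ge n/4-Cd\ell-1\ge n/8$ for large $C_0$. Summing over the $m$ classes gives $H_{\lfloor T/2\rfloor}\succeq(T/32)\Gamma_m$.

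(d) We have $WS^i(XS^s)^\top=\sum_{t>s}W_{t-i}X_{t-s}^\top$. Since $i<s$, the vector $X_{t-s}$ is determined before $W_{t-i}$ is drawn. Apply (F3), and note that $I+G_s\preceq CG_s$ by (c). ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61, 2015.

[3] G. Dalle and Y. De Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

[4] T. Erdélyi, C. Musco and C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.

[5] U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.

[6] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[7] T. Hayashi and N. Yoshida. On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11, 2005.

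[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[9] A. Jalali and R. Willett. Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511.

[10] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* 27, 2009.

[11] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40, 2012.

[12] M. Rao, T. Javidi, Y. Eldar and A. Goldsmith. Estimation in autoregressive processes with partial observations. *ICASSP*, 2017.

[13] M. Rao, T. Javidi, Y. Eldar and A. Goldsmith. Fundamental estimation limits in autoregressive processes with compressive measurements. *ISIT*, 2017.

[14] J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 1994.

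[15] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

[16] M. Simchowitz, R. Boczar and B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.

[17] M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[20] Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. *Math. Programming* 56, 1992.
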